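# Generic Inherent Robustness of Constrained MPC with a Back-Up under Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with hard state constraints can stabilize the nominal plant and yet be kept away from the origin by arbitrarily small disturbances. We show that, generically, noise that gives positive probability to every solid cone of directions cannot do this. We consider nominally stabilizing MPC with smooth dynamics, smooth compact constraints and quadratic cost, paired with a back-up for infeasible states. We require a constraint qualification that always holds for linear dynamics with convex constraints, and otherwise holds for almost every constraint back-off. The closed loop then satisfies an infinite-horizon mean-square input-to-state estimate and a bound on the probability of infeasibility. With an exponentially input-to-state stabilizing back-up, this holds globally and for unbounded noise. For small bounded noise and a feasible initial state, falling back on the predicted state suffices. Neither a continuous value function nor recursive feasibility under disturbances is needed. We also prove a converse Lyapunov theorem for systems that are robust near the origin and near infinity. In dimension two or higher, the cone condition on scaled i.i.d. noise is necessary, even for linear MPC.

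## I. Introduction

Model predictive control handles constraints by repeatedly solving an optimal control problem from the measured state [1]. Its nominal stability theory is mature, but its behavior under disturbances is delicate. Grimm, Messina, Tuna and Teel [2] showed that state constraints can produce a nominally stable closed loop with no robustness at all.

Positive results on inherent robustness exclude this behavior by assumption or by design. They use a continuous Lyapunov function [3], omit hard state constraints [4], or tighten the constraints along the horizon [5]. McAllister and Rawlings obtain stochastic robustness for small bounded disturbances through input-to-state stability (ISS) [6], and treat large disturbances that are sufficiently infrequent [7]. Muñoz-Carpintero and Cannon [8] use runs of small disturbances to prove almost sure convergence of systems that are already ISS. Other approaches change the controller, by adding memory [9], softening the initial condition [10], or imposing the constraints on a separate nominal state [11].

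Pfefferkorn and Findeisen [12] study a simpler scheme, which applies linear stochastic MPC when it is feasible and a back-up otherwise. They use the finite-horizon notion of input-to-state stability in probability (ISSp) from [13], and they leave its relation to ISS for future work. Their policy is discontinuous, so the obstruction of [2] may apply to it. This suggests a question: can a controller without any deterministic robustness be robust to random disturbances over an infinite horizon?

We show that it can, and that stochastic robustness is the generic situation.

- **Inherent stochastic robustness (Theorem 2, Proposition 1).** For almost every constraint back-off, nominally stabilizing MPC with smooth data, quadratic cost and a suitable back-up is mean-square exponentially ISS under nondegenerate noise. Under a Lipschitz condition, Gaussian dither extends the global result to arbitrary causal bounded disturbances (Corollary 1).
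- **ISS versus ISSp (Theorem 1).** Suppose a system is robust near the origin and near infinity. ISS is equivalent to Lyapunov decrease for a *ball* of disturbances. Uniform ISSp under nondegenerate noise is equivalent to decrease for *some cone* of disturbances.
- **Sharpness (Theorem 3).** In dimension at least two, a noise law makes all linear designs with a stable plant uniformly ISSp if and only if it charges every solid cone. The mean and covariance, which define the ambiguity set in [12], do not suffice.

The mechanism is geometric. A disturbance can destroy the current plan from one side of a constraint while leaving a nearby plan available on the other. Generically the favorable side contains a cone, and noise cannot avoid that cone indefinitely.

Section II introduces the controller, and Section III contains the stability results. Section IV gives the example that proves sharpness, and Section V concludes.

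**Notation:** $|\cdot|$ is the Euclidean norm and $|z|_Q^2=z^\top Qz$. For a unit vector $e$ and $\theta\in(0,\tfrac12]$, let

$$\mathcal C(e,\theta)=\{t(e+v):t\ge0,\ |v|\le\theta\},\qquad \mathcal C_r(e,\theta)=\{w\in\mathcal C(e,\theta):|w|\le r\}.$$

Note that $\mathcal C(e',\theta')\subseteq\mathcal C(e,\theta)$ whenever $|e-e'|+\theta'\le\theta$. The constant $C$ may change from line to line.

## II. Model Predictive Control under Noise

Consider

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U. \tag{1}$$

We work with a complete filtration $(\mathcal F_k)$. The state $x_0$ is $\mathcal F_0$-measurable, $w_k$ is $\mathcal F_{k+1}$-measurable, and both are square integrable.

**Definition 1.** Let $\pi(\theta,T)$ be a positive function. The disturbance is *$\pi$-nondegenerate* if

$$\mathbb P\big[w_j\in\mathcal C(e_j,\theta)\text{ for }j=k+1,\dots,k+T\ \big|\ \mathcal F_k\big]\ge\pi(\theta,T)$$

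for all $k,T,\theta$ and all $\mathcal F_j$-measurable unit vectors $e_j$.

The main example is $w_k=\sigma_k\xi_k$. Here $\sigma_k\ge0$ is $\mathcal F_k$-measurable, and $\xi_k$ is independent of $\mathcal F_k$ with a fixed law that gives positive probability to every $\mathcal C(e,\theta)$. A finite $\theta/2$-net of the sphere shows that $p(\theta)=\inf_e\mathbb P[\xi_k\in\mathcal C(e,\theta)]>0$. Hence $\pi=p(\theta)^T$ works, whatever the intensities $\sigma_k$.

This covers nonsingular Gaussian laws, densities that are positive near zero, and laws with an atom at zero. Zero mean is not required.

### A. Model Predictive Control Formulation

For $\mathbf u=(u_0,\dots,u_{N-1})$, let $z_0=x$ and $z_{i+1}=f(z_i,u_i)$. The controller solves

$$
\begin{aligned}
V_N(x)=\min_{\mathbf u\in\mathcal U^N}\ &J(x,\mathbf u):=\sum_{i=0}^{N-1}\big(|z_i|_Q^2+|u_i|_R^2\big)+|z_N|_{Q_f}^2\\
\text{s.t. }\ &z_i\in\mathcal Z_i:=\{z:h_{ij}(z)\le-\tau\text{ for all }j\},\quad i=0,\dots,N.
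\end{aligned}\tag{2}
$$

The back-off $\tau$ is the same at all stages and is unrelated to the size of the noise.

**Assumption 1.** The map $f$ and the finitely many functions $h_{ij}$ are $C^\infty$, and $f(0,0)=0$. The set $\mathcal U$ is a compact polytope $\{u:Hu\le\mathbf 1\}$. The set $\mathcal Z_0$ is compact for $\tau=0$. Moreover, $Q,R,Q_f\succ0$ and $0\le\tau<\bar\tau:=\min_{i,j}(-h_{ij}(0))$.

Let $\mathcal D$ be the set of feasible pairs $\zeta=(x,\mathbf u)$, and let $\mathcal X_0$ be its projection onto $x$. Both sets are compact neighborhoods of the origin. Fix a Borel global minimizer $\mathbf u^*(x)$ with first element $\mu(x)$. Write $f_\mu(x)=f(x,\mu(x))$ and $\bar V=\sup_{\mathcal X_0}V_N<\infty$.

**Assumption 2 (nominal stability).** There is $\alpha>0$ such that, for all $x\in\mathcal X_0$,

$$f_\mu(x)\in\mathcal X_0,\qquad V_N(f_\mu(x))\le V_N(x)-\alpha|x|^2.$$

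The usual terminal conditions imply this when $\mathcal Z_N\subseteq\dots\subseteq\mathcal Z_0$ [1]. Problem (2) includes the tightened linear problem of [12] with a polytopic or ellipsoidal terminal neighborhood of the origin. The expected cost used there differs from $J$ by a constant.

**Definition 2.** Problem (2) is *regular* if, at every $\zeta\in\mathcal D$, some direction $(d_x,d_{\mathbf u})$ gives every active constraint a strictly negative directional derivative.

This is the Mangasarian–Fromovitz condition in the *joint* variable $(x,\mathbf u)$. The version used in sensitivity analysis requires $d_x=0$, and therefore fails on the boundary of $\mathcal X_0$.

### B. Remarks on Feasibility and Stability

Assumption 2 does not keep the disturbed state in $\mathcal X_0$. We consider two responses to infeasibility. The first, as in [12], uses a Borel back-up $\mu_b:\mathbb R^n\to\mathcal U$:

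$$u_k=\begin{cases}\mu(x_k),&x_k\in\mathcal X_0,\\ \mu_b(x_k),&x_k\notin\mathcal X_0.\end{cases}\tag{3}$$

The second solves (2) from the predicted state, similarly to [14]. For $x_0\in\mathcal X_0$,

$$u_k=\mu(\hat x_k),\qquad \hat x_k=\begin{cases}x_k,&x_k\in\mathcal X_0,\\ f_\mu(\hat x_{k-1}),&x_k\notin\mathcal X_0.\end{cases}\tag{4}$$

Returning to $\mathcal X_0$ does not by itself imply stability, since each excursion can undo the preceding decrease of $V_N$. Section IV shows that this can continue forever.

## III. Probabilistic Input-to-State Stability of MPC

We first characterize a horizon-independent form of ISSp. We then examine the back-ups and the MPC separately, and finally combine them.

### A. Uniform Input-to-State Stability in Probability

In the definition of ISSp in [12], [13], the comparison functions may depend on a finite horizon. By Markov's inequality, even $x_{k+1}=2x_k+w_k$ meets that definition. We therefore require one bound for all times.

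**Definition 3.** A system is *uniformly ISSp* for a class of disturbances if, for every $\varepsilon>0$, there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$ such that

$$\mathbb P\Big[|x_k|\le\beta(|x_0|,k)+\rho\big(\sup\nolimits_j\|w_j\|_{L^2}\big)\Big]\ge1-\varepsilon$$

for all $k$, all deterministic $x_0$ and all disturbances in the class.

We will prove two stronger estimates, with $\gamma\in(0,1)$, $r>0$ and a neighborhood $\mathcal S$ of the origin:

$$\mathbb E|x_k|^2\le C\gamma^k\mathbb E|x_0|^2+C\sum_{j<k}\gamma^{k-j}\,\mathbb E|w_j|^2,\tag{5}$$

$$\mathbb P[x_k\notin\mathcal S]\le C\gamma^k\mathbb E|x_0|^2+C\sum_{j<k}\gamma^{k-j}\,\mathbb E\big[|w_j|^2\mathbf 1_{\{|w_j|>r\}}\big].\tag{6}$$

Let $\mathcal S$ be a bounded Borel neighborhood of the origin, and let $\lambda\in(0,1)$, $c\ge1$ and $r_0\in(0,1]$. Let $V_0$ on $\mathcal S$ and $V_\infty$ on $\mathbb R^n$ be Borel functions lying between $|x|^2/c$ and $c|x|^2$. Consider the following conditions.

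- **(H1)** If $x_k\in\mathcal S$ and $|w_k|\le r_0$, then $x_{k+1}\in\mathcal S$ and $V_0(x_{k+1})\le\lambda V_0(x_k)+c|w_k|^2$.
- **(H2)** $V_\infty(x_{k+1})\le\lambda V_\infty(x_k)+c+c|w_k|^2$.
- **(H3)** For every $M$ there are $T\ge1$, $p\in(0,1]$ and $r\in(0,r_0]$ such that, for all $k$, on $\{|x_k|\le M\}$,

$$\mathbb P\Big[x_{k+T}\in\mathcal S\ \text{ or }\max_{k\le j<k+T}|w_j|>r\ \Big|\ \mathcal F_k\Big]\ge p.$$

Conditions (H1) and (H2) express robustness near the origin and near infinity. Set

$$d=\frac{2c}{1-\lambda},\qquad \bar d=\frac{2d}{1-\lambda},\qquad K=\{x:V_\infty(x)\le\bar d\}.$$

The next lemma adapts the drift and small-set argument for Markov chains [15]. Its constants do not depend on the noise intensity.

**Lemma 1.** An adapted process satisfying (H1)–(H3) satisfies (5) and (6). The constants depend only on the data in (H1)–(H3), and $r$ is the radius in (H3) for $M=\sqrt{c\bar d}$.

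*Proof.* Take $T,p,r$ for this $M$. Define $\Lambda=2d/p$ and

$$\omega_j=|w_j|^2\mathbf 1_{\{|w_j|>r\}},\qquad \Omega_k=\sum_{j=k}^{k+T-1}\omega_j,\qquad Y_k=(\Lambda+V_\infty(x_k))\mathbf 1_{\{x_k\notin\mathcal S\}}.$$

Since $|w_j|^2\le1+\omega_j$, (H2) gives, for all $i\ge1$,

$$V_\infty(x_{k+i})\le\lambda V_\infty(x_k)+d+c\sum_{j=k}^{k+i-1}\omega_j.\tag{7}$$

*Case 1: $x_k\in\mathcal S$.* If $\Omega_k=0$, then $Y_{k+T}=0$ by (H1). Otherwise $\Omega_k>r^2$, and (7) gives $Y_{k+T}\le C\Omega_k$ because $\mathcal S$ is bounded.

*Case 2: $x_k\notin\mathcal S\cup K$.* By (7) and $V_\infty(x_k)>\bar d$,

$$Y_{k+T}\le Y_k-\tfrac{1-\lambda}{2}V_\infty(x_k)+c\Omega_k\le\Big(1-\frac{d}{\bar d+\Lambda}\Big)Y_k+c\Omega_k.$$

*Case 3: $x_k\in K\setminus\mathcal S$.* By (H3) and Markov's inequality,

$$\mathbb P[x_{k+T}\notin\mathcal S\mid\mathcal F_k]\le1-p+r^{-2}\,\mathbb E[\Omega_k\mid\mathcal F_k].$$

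Together with (7) and $d=p\Lambda/2$, this gives

$$\mathbb E[Y_{k+T}\mid\mathcal F_k]\le\lambda V_\infty(x_k)+(1-p/2)\Lambda+C\,\mathbb E[\Omega_k\mid\mathcal F_k].$$

Thus $\mathbb EY_{k+T}\le q\,\mathbb EY_k+C\,\mathbb E\Omega_k$ for some $q\in(0,1)$. For $k<T$ we have $Y_k\le C|x_0|^2+C\sum_{j<k}\omega_j$. If $x_0\in\mathcal S$, this follows as in Case 1. Otherwise it follows from (7), since $|x_0|$ is bounded away from zero.

Choose $\gamma<1$ larger than $\lambda$ and $q^{1/T}$. Iteration bounds $\mathbb EY_k$ by the right side of (6). This proves (6), because $Y_k\ge\Lambda\mathbf 1_{\{x_k\notin\mathcal S\}}$.

Finally, let $L_k=V_0(x_k)$ if $x_k\in\mathcal S$, and $L_k=0$ otherwise. By (H1) and boundedness of $V_0$,

$$L_{k+1}\le\lambda L_k+C|w_k|^2+C\mathbf 1_{\{x_k\notin\mathcal S\}}.$$

Take expectations, insert (6) and sum, using $\gamma>\lambda$. Since $|x_k|^2\le c(L_k+Y_k)$, we obtain (5). ∎

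**Definition 4.** A locally bounded $W:\mathbb R^n\to[0,\infty)$ is a *cone Lyapunov function* for $x_{k+1}=g(x_k)+w_k$ if there are $\theta,r>0$ with the following property. For every $x\notin\mathcal S$ there is a unit vector $e$ such that

$$W(g(x)+w)\le W(x)-1\qquad\text{for all }w\in\mathcal C_r(e,\theta).\tag{8}$$

**Theorem 1.** Let $g$ be Borel, and let $x_{k+1}=g(x_k)+w_k$ satisfy (H1) and (H2) for all states and disturbances. The following are equivalent.

(a) For every $\pi$, the system is uniformly ISSp for the $\pi$-nondegenerate disturbances.

(b) For every $\pi$, (5) and (6) hold with common constants for all $\pi$-nondegenerate disturbances.

(c) A cone Lyapunov function exists.

Moreover, the system is ISS if and only if (c) holds with the ball $\{|w|\le r\}$ in place of the cone.

*Proof.* For each $\theta$, fix a finite $\theta$-net $E_\theta$ of the unit sphere. Given $\theta$ and $r$, define $G_0=\mathcal S$ and

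$$G_{i+1}=G_i\cup\bigcup_{e\in E_\theta}\{x:g(x)+\mathcal C_r(e,\theta)\subseteq G_i\}.$$

By induction, all sets in this formula are coanalytic. They are therefore universally measurable [16, Theorem 21.10].

*(c) ⇒ (b).* Take the parameters in (8), halve $\theta$, and shrink $r$ so that $r\le r_0$. The directions in (8) can then be taken from $E_\theta$, and induction gives $\{W<i\}\subseteq G_i$.

If $|x_k|\le M$ and $|w_k|\le r$, then (H2) confines $x_{k+1}$ to a bounded set. Hence $x_{k+1}\in G_T$ for some $T=T(M)$. Whenever $x_j\in G_{i+1}\setminus G_i$, let $e_j$ be the first direction in $E_\theta$ that certifies this membership. Otherwise let $e_j$ be a fixed direction.

On the event in Definition 1, either some $|w_j|$ with $k\le j\le k+T$ exceeds $r$, or the index $i$ decreases at each step until the state enters $\mathcal S$ and stays there. Thus (H3) holds with horizon $T+1$ and $p=\pi(\theta,T)$, and Lemma 1 applies.

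*(b) ⇒ (a).* Apply Markov's inequality to (5).

*(a) ⇒ (c).* We claim that $K\subseteq G_m$ for some $m\ge2$, where the sets are built with $\theta=r=1/m$. Suppose not. For each $m$, start at a point of $K\setminus G_m$ and construct a disturbance as follows.

If $j<m$ and $x_j\notin G_{m-j}$, then each $e\in E_{1/m}$ has a point $w(e)\in\mathcal C_{1/m}(e,1/m)$ with $g(x_j)+w(e)\notin G_{m-j-1}$. With probability $1/(2m)$, set $w_j=0$. Otherwise, draw a uniform unit vector, round it to a nearest $e\in E_{1/m}$, and set $w_j=w(e)$. In all other situations set $w_j=0$.

This process has finitely many paths, so no measurable selection is needed. It satisfies $|w_j|\le1/m$ and $\mathbb P[x_m\notin\mathcal S]\ge1/2$.

One function $\pi$ serves all $m$. Let $s(\theta)>0$ be the uniform measure of a spherical cap of Euclidean radius $\theta/2$. If $m\ge4/\theta$, every cone $\mathcal C(e,\theta)$ has conditional probability at least $s(\theta)/2$ at each step. If $m<4/\theta$, the atom at zero gives it probability at least $\theta/8$. So we can take $\pi(\theta,T)=\min\{s(\theta)/2,\theta/8\}^T$.

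Now (a) with $\varepsilon=1/4$ gives a contradiction, since $\beta(\sup_K|x|,m)+\rho(1/m)\to0$ and $\mathcal S$ is a neighborhood of the origin. This proves the claim.

For $|w|\le1$, (H2) makes $K$ invariant and decreases $V_\infty$ by at least $2d-2c\ge1$ outside $K$. Hence (8) holds for

$$W(x)=\begin{cases}\min\{i:x\in G_i\},&x\in K,\\ m+1+V_\infty(x),&x\notin K.\end{cases}$$

*The ISS statement.* Decrease on a ball gives (H3) with $p=1$ for all deterministic disturbances, and (5) is then an ISS estimate. Conversely, ISS gives an $m$ such that all trajectories from $K$ with $|w_j|\le1/m$ enter $\mathcal S$ within $m$ steps. Take $W$ to be the worst-case entry time on $K$, extended as above. ∎

The ball criterion is a variant of known converse theorems for discontinuous systems [17] and is included for comparison.

### B. Behavior under the Back-Up

For policy (3), we require the back-up alone to be exponentially ISS.

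**Assumption 3.** There are $\lambda\in(0,1)$, $c\ge1$ and a Borel function $V_b$ such that, for all $x$ and $w$,

$$|x|^2/c\le V_b(x)\le c|x|^2,\qquad V_b(f(x,\mu_b(x))+w)\le\lambda V_b(x)+c|w|^2.$$

For the stable linear plants of [12], this holds with $\mu_b=0$ and a quadratic $V_b$. Policy (4) needs no such assumption, so it also covers unstable plants.

**Lemma 2.** Under Assumptions 1 and 2, there are $\bar w>0$ and $T_0$ with the following property. If $x_0\in\mathcal X_0$ and $|w_k|\le\bar w$ for all $k$, then under (4) the state stays in a fixed bounded set, and successive visits to $\mathcal X_0$ are at most $T_0$ steps apart.

*Proof.* Let $\mathcal X_0$ contain the closed ball of radius $2\delta$, and choose an integer $T_0>\bar V/(\alpha\delta^2)$. By Assumption 2, each $x\in\mathcal X_0$ satisfies $|f_\mu^j(x)|\le\delta$ for some $1\le j\le T_0$.

From a time $k$ with $x_k\in\mathcal X_0$ until the next visit, (4) applies the inputs of the nominal trajectory $f_\mu^j(x_k)$. Since $f$ is uniformly continuous on compact sets, a small $\bar w$ ensures $|x_{k+j}-f_\mu^j(x_k)|\le\delta$ for all $j\le T_0$ up to that visit. Both claims follow. ∎

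### C. Behavior under the MPC

**Lemma 3.** Under Assumptions 1 and 2, policies (3) and (4) satisfy (H1) with $V_0=V_N$ and $\mathcal S=\{x\in\mathcal X_0:V_N(x)\le v\}$, for small $v>0$.

*Proof.* On $\mathcal X_0$ we have $V_N(x)\ge|x|_Q^2$. Near the origin, $\mathbf u=0$ is feasible, so $V_N(x)\le c|x|^2$ for some $c>\alpha$, and $|\mathbf u^*(x)|\le C|x|$. Thus $\mathcal S$ is a neighborhood of the origin that shrinks to it as $v\to0$.

The set $\mathcal D$ contains a ball around the origin. On this ball $\sqrt J$ is Lipschitz, being the norm of a smooth map. Let $x\in\mathcal S$ and $y=f_\mu(x)\in\mathcal S$. For small $v$ and $|w|$, both $(y,\mathbf u^*(y))$ and $(y+w,\mathbf u^*(y))$ lie in the ball. Hence

$$\sqrt{V_N(y+w)}\le\sqrt{V_N(y)}+C|w|\le\sqrt{(1-\alpha/c)V_N(x)}+C|w|.$$

Young's inequality gives $V_N(y+w)\le\lambda V_N(x)+C|w|^2$ for some $\lambda<1$. Shrinking $r_0$ so that $Cr_0^2\le(1-\lambda)v$ gives invariance. ∎

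Away from the origin, $V_N$ may jump and feasibility may be lost. Regularity provides a cone in which neither an upward jump nor infeasibility occurs.

**Lemma 4.** Let Assumption 1 hold and let (2) be regular. There are $\theta,r_1,L>0$ and a Borel field of unit vectors $e(y)$ such that

$$y+w\in\mathcal X_0,\qquad V_N(y+w)\le V_N(y)+L|w|$$

for all $y\in\mathcal X_0$ and $w\in\mathcal C_{r_1}(e(y),\theta)$.

*Proof.* Fix $\bar\zeta\in\mathcal D$. The directions in Definition 2 form a nonempty open cone, so one of them has the form $(e,d_{\mathbf u})$ with $|e|=1$. Consider the segments

$$\zeta+t(e+v,d_{\mathbf u}),\qquad 0\le t\le\bar t,$$

where $|v|\le\theta$ and $\zeta$ lies in an open neighborhood $O$ of $\bar\zeta$. For small $O$, $\theta$ and $\bar t$, the constraints inactive at $\bar\zeta$ hold along these segments, and the constraint functions active at $\bar\zeta$ decrease along them. Each such segment that starts in $\mathcal D$ therefore stays in $\mathcal D$.

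Cover $\mathcal D$ by finitely many of these neighborhoods, and take the smallest $\theta$ and $\bar t$. For $y\in\mathcal X_0$, use the direction of the first neighborhood that contains $(y,\mathbf u^*(y))$.

If $w=t(e(y)+v)$, then $t\le2|w|$. For $|w|\le r_1:=\bar t/2$, the sequence $\mathbf u^*(y)+td_{\mathbf u}$ is thus feasible at $y+w$. The cost bound follows because $J$ is Lipschitz on $\mathcal D$. ∎

Regularity is generic. The argument is the classical use of Sard's theorem in optimization [18]; see [19] for perturbations by a single scalar.

**Proposition 1.** Under Assumption 1, the set of $\tau\in[0,\bar\tau)$ for which (2) is not regular has measure zero. It is finite if $f$ and the $h_{ij}$ are polynomial. It is empty if $f$ is linear and the $h_{ij}$ are convex.

*Proof.* Write the state constraints as $\psi_l(\zeta)\le-\tau$, and suppose regularity fails at $\zeta$. By Gordan's alternative, a nontrivial nonnegative combination of the active gradients vanishes. This combination involves some $\psi_l$, because the direction $-\zeta$ strictly decreases all active input constraints.

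Let $\mathcal A$ be the affine space on which the active input constraints hold with equality. Zero lies in the convex hull of the gradients of the active $\psi_l|_{\mathcal A}$. By Carathéodory's theorem, it lies in the convex hull of an affinely independent subfamily, indexed by a set $I$.

Consider the points of $\mathcal A$ at which the $\psi_l$, $l\in I$, coincide and have affinely independent restricted gradients. They form a smooth manifold. The common value of the $\psi_l$ is a smooth function on this manifold, and $\zeta$ is a critical point of it with value $-\tau$. By Sard's theorem, the critical values of a $C^\infty$ function form a null set. There are finitely many pairs $(\mathcal A,I)$, and their manifolds do not depend on $\tau$. This proves the first claim.

For polynomial data, the exceptional set is semialgebraic by the Tarski–Seidenberg theorem, and a null semialgebraic subset of $\mathbb R$ is finite. In the convex case, all constraints hold strictly at the origin, so the direction $-\zeta$ satisfies Definition 2. ∎

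### D. ISSp under the Combined Control Policy

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\tau$ lie outside the exceptional set of Proposition 1. Let $\mathcal S\subseteq\mathcal X_0$ be as in Lemma 3.

(i) Under Assumption 3 and policy (3), for every $\pi$ there are $C,\gamma,r$ such that (5) and (6) hold for all initial states and all $\pi$-nondegenerate disturbances. In particular, the closed loop is uniformly ISSp for this class.

(ii) Under policy (4), there is $\bar w>0$ with the following property. For every $\pi$ there are $C,\gamma$ such that (5) holds and

$$\mathbb P[x_k\notin\mathcal S]\le C\gamma^k|x_0|^2$$

for all $x_0\in\mathcal X_0$ and all $\pi$-nondegenerate disturbances with $|w_k|\le\bar w$. In particular, problem (2) is almost surely infeasible only finitely often.

*Proof.* Lemma 3 gives (H1). Let $\mathcal S$ contain the ball of radius $s$. Take $\theta,r_1,L$ from Lemma 4, and let $r\le\min\{r_0,r_1,\alpha s^2/(2L)\}$. Apply Lemma 4 at $y=f_\mu(x)$ and use Assumption 2. For $x\in\mathcal X_0\setminus\mathcal S$ and $w\in\mathcal C_r(e(f_\mu(x)),\theta)$, this gives

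$$f_\mu(x)+w\in\mathcal X_0,\qquad V_N(f_\mu(x)+w)\le V_N(x)-\alpha s^2/2.\tag{9}$$

(i) Condition (H2) holds with $V_\infty=V_b$, after enlarging the constants. Outside $\mathcal X_0$ it follows from Assumption 3, and inside it follows from boundedness of $f_\mu(\mathcal X_0)$.

Shrink $r$ so that $cr^2\le(1-\lambda)s^2/(2c)$. Outside $\mathcal X_0$, $V_b$ then decreases by at least $(1-\lambda)s^2/(2c)$ whenever $|w|\le r$. Define

$$W(x)=\begin{cases}\kappa V_N(x),&x\in\mathcal X_0,\\ 1+\kappa\bar V+\kappa V_b(x),&x\notin\mathcal X_0.\end{cases}$$

For large $\kappa$, (9) gives (8) on $\mathcal X_0\setminus\mathcal S$. From a state outside $\mathcal X_0$, either the successor lies in $\mathcal X_0$ and $W$ drops by at least one, or the decrease of $V_b$ gives the same drop. So $W$ is a cone Lyapunov function, and Theorem 1 applies.

(ii) Take $\bar w\le r$ as in Lemma 2. The state is bounded, so (H2) holds with $V_\infty=|x|^2$ and large $c$. Let $e_j=e(f_\mu(x_j))$ when $x_j\in\mathcal X_0$, and let $e_j$ be fixed otherwise.

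By Lemma 2, one of $x_{k+1},\dots,x_{k+T_0}$ lies in $\mathcal X_0$. On the event in Definition 1, (9) then applies at each step until the state enters $\mathcal S$, where it stays. Thus (H3) holds with radius $\bar w$, horizon $T=T_0+\lceil2\bar V/(\alpha s^2)\rceil+1$ and $p=\pi(\theta,T)$.

Lemma 1 applies, and the sum in (6) vanishes. The Borel–Cantelli lemma gives the last claim. ∎

Since $\mathcal S\subseteq\mathcal X_0\subseteq\mathcal Z_0$, estimate (6) bounds the probabilities of infeasibility and of state constraint violation. For i.i.d. Gaussian noise $\mathcal N(0,\sigma^2\Sigma)$ with $\Sigma\succ0$ and $\sigma\le1$, part (i) gives

$$\mathbb E|x_k|^2\le C\gamma^k|x_0|^2+C\sigma^2,\qquad \mathbb P[x_k\notin\mathcal X_0]\le C\gamma^k|x_0|^2+Ce^{-c'/\sigma^2},$$

where $C$, $\gamma$ and $c'>0$ do not depend on $\sigma$.

The randomness may also come from the sensor, or be added deliberately.

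**Corollary 1.** In the setting of Theorem 2(i), let $f$ be globally Lipschitz in $x$, uniformly in $u\in\mathcal U$. Evaluate (3) at $y_k=x_k+\sigma\xi_k$, where $\sigma>0$ and each $\xi_k$ is standard Gaussian. Suppose that $|w_k|\le\sigma$ and that $\xi_{k+1}$ is independent of $(\xi_j,w_j)_{j\le k}$. Then, for deterministic $x_0$,

$$\mathbb E|x_k|^2\le C\gamma^k|x_0|^2+C\sigma^2,$$

where $C$ and $\gamma<1$ depend neither on $\sigma$ nor on how $w_k$ is chosen.

*Proof.* Let $\mathcal F_k$ be generated by $(\xi_j,w_j)_{j\le k}$, and let $L_f$ be the Lipschitz constant. The process $y_k$ follows (1) and (3) with disturbance $\sigma(\xi_{k+1}+\eta_k)$, where

$$\sigma\eta_k=w_k+f(x_k,u_k)-f(y_k,u_k).$$

Here $\eta_k$ is $\mathcal F_k$-measurable and $|\eta_k|\le1+L_f|\xi_k|$. The new disturbance therefore has second moment at most $C\sigma^2$.

The event in Definition 1 occurs if $|\xi_{k+1}|\le1$ and $|\xi_{j+1}+\eta_j-e_j|\le\theta$ for $j=k+1,\dots,k+T$. These conditions imply $|\xi_{j+1}|\le3+L_f|\xi_j|$. Each successive Gaussian vector thus has to hit a ball of radius at least $\theta$, whose center is bounded in terms of $T$ and $L_f$. This gives a function $\pi$ that depends on neither $\sigma$ nor $w$. Apply Theorem 2(i) to $y_k$ and use $x_k=y_k-\sigma\xi_k$. ∎

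## IV. Example

We construct a linear design to which Theorem 2 applies although the closed loop is not ISS. It also identifies the admissible noise laws.

### A. A Linear Design without Deterministic Robustness

Let $n\ge2$, $N=1$, $f(x,u)=Ax+u$ and $\mu_b=0$. Define

$$A=\operatorname{diag}\left(\begin{bmatrix}-2&-1\\ 5/2&1\end{bmatrix},\tfrac12I_{n-2}\right),\qquad A_f=\operatorname{diag}\left(\begin{bmatrix}-2&-1\\ 4&2\end{bmatrix},\tfrac12I_{n-2}\right).$$

Both matrices are Schur, and $A$ is invertible. Let $\mathbf e_i$ be the coordinate vectors. Padding with zeros, set

$$b=(1,0),\qquad a=Ab=(-2,\tfrac52),\qquad q=A_fb=(-2,4).$$

Take $\mathcal Z_0=[-5,5]^n$ and

$$\mathcal Z_1=\operatorname{conv}\{b,\ q,\ -b/4,\ -q/4,\ \pm\mathbf e_3,\dots,\pm\mathbf e_n\},$$

$$\mathcal U=\Big\{u\in[-3,3]^n:\ 3u_1+u_2+\tfrac12\sum_{i\ne2}|u_i|\le\tfrac32\Big\}.$$

The terminal controller is $Fz=(A_f-A)z=(\tfrac32z_1+z_2)\mathbf e_2$. It maps $\mathcal Z_1$ onto $[-\tfrac38,\tfrac32]\mathbf e_2\subset\mathcal U$. Since $A_fq=0$, we have $A_f\mathcal Z_1\subseteq\mathcal Z_1$.

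Let $P-A_f^\top PA_f=I+F^\top F$, and choose

$$Q=\epsilon I,\qquad R=\operatorname{diag}(1,\epsilon,\dots,\epsilon),\qquad Q_f=\epsilon P.$$

The terminal decrease condition holds with equality, so Assumptions 1–3 hold. The problem is regular by Proposition 1. For small $\epsilon>0$, the design has two further properties.

*The MPC maps a neighborhood of $a$ to $b$.* Drop the input constraint and minimize over the successor $z\in\mathcal Z_1$. Since $Aa=(\tfrac32,-\tfrac52)$, the gradient of the cost at $z=b$, $x=a$ is $-\mathbf e_1+O(\epsilon)$. Every other vertex has first coordinate at most $\tfrac12$, so the derivative toward it is positive. By convexity, $b$ is the unique minimizer for all $x$ near $a$. The input is admissible, because $b-Aa=(-\tfrac12,\tfrac52)$ lies in the interior of $\mathcal U$.

*The point $b$ is a vertex of the polytope $\mathcal X_0$.* Let $\varphi(z)=3z_1+z_2$. Its unique minimizer on $\mathcal Z_1$ is $q$, and its unique maximizer on $\mathcal U$ is $\tfrac32\mathbf e_2$. For $x\in\mathcal X_0$ we have $Ax\in\mathcal Z_1-\mathcal U$. Hence $\varphi(Ax)$ is minimal exactly when $Ax=q-\tfrac32\mathbf e_2=a$, that is, when $x=b$.

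The tangent cone $\mathcal T$ of $\mathcal X_0$ at $b$ is therefore closed and pointed. Start at $x_0=a$. As long as the disturbances are sufficiently small and lie outside $\mathcal T$, induction gives

$$x_{2j+1}=b+w_{2j}\notin\mathcal X_0,\qquad x_{2j+2}=a+Aw_{2j}+w_{2j+1}.\tag{10}$$

An arbitrarily small constant disturbance sustains (10), so the closed loop is not ISS.

### B. Which Noise Laws Give ISSp

**Theorem 3.** Let $n\ge2$, and let $\xi_k\in\mathbb R^n$ be i.i.d. with finite second moment. The following are equivalent.

(a) $\mathbb P[\xi_0\in\mathcal C(e,\theta)]>0$ for all $e$ and $\theta$.

(b) Every design on $\mathbb R^n$ with Schur linear dynamics and polytopic constraints that satisfies Assumptions 1 and 2 is, under (3) with $\mu_b=0$, uniformly ISSp for the class $\{w_k=\sigma\xi_k:\sigma>0\}$.

*Proof.* Proposition 1 and Theorem 2(i) give (a) ⇒ (b).

Conversely, suppose $\xi_0$ almost surely misses some $\mathcal C(e,\theta)$. Since $\mathcal T$ is closed and pointed, $\mathcal T\subseteq\{v:\nu^\top v\ge\delta|v|\}$ for a unit vector $\nu$ and some $\delta>0$. Let the linear map $\Gamma$ send $\nu$ to $e$, and send $\nu^\perp$ onto $e^\perp$ by $\theta\delta$ times an isometry. Then $\Gamma$ is invertible and $\Gamma\mathcal T\subseteq\mathcal C(e,\theta)$.

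In the coordinates $\Gamma x$, the example is a design as in (b) whose tangent cone the noise almost surely misses. For each fixed $k$, the probability that (10) persists up to time $k$ tends to one as $\sigma\to0$. On this event, the state is a fixed distance from the origin. Taking first $k$ large and then $\sigma$ small contradicts Definition 3. ∎

**Two moments do not suffice.** Let $n=2$. The vertex argument with the functionals $(3\pm\tfrac12)z_1+z_2$ gives

$$\mathcal T\subseteq\{v:9v_1+5v_2\le0,\ 5v_1+3v_2\le0\}.$$

Let $\xi_k$ be $\pm(4,-7)$ with a fair sign, plus an independent uniform vector in $[-0.05,0.05]^2$. This law is bounded and symmetric, has a density, and misses $\mathcal T$. For small $\sigma$, the design with noise $\sigma\xi_k$ meets the assumptions of [12], since for $N=1$ the tightening only requires a margin between $\mathcal Z_1$ and the boundary of $\mathcal Z_0$.

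Yet (10) holds forever, almost surely, and the MPC is infeasible at every second step. Under Gaussian noise with the same mean and covariance, the same controller satisfies (5) and (6). The finite-horizon statement of [12] therefore has no uniform version over its moment ambiguity sets.

**A back-off does not restore ISS.** Replace $\mathcal Z_0$ by the convex hull of $\mathcal Z_1$ and $a+[-1,1]^n$. Normalize all state inequalities to have right side one, so that the back-off scales both sets by $1-\tau$. By homogeneity, the MPC maps a neighborhood of $(1-\tau)a$ to $(1-\tau)b$, which maximizes $z_1$ on $\mathcal Z_0$. For every $\tau\in[0,1)$, a small constant disturbance $\sigma\mathbf e_1$ sustains the scaled cycle.

**Regularity cannot be dropped.** In the original example, replace each $\mathcal Z_i$ by $(\mathcal Z_i\cap\{z_1\le\tfrac12\})\cup\{b\}$. Like any closed neighborhood of the origin, these sets can be written as $\{h\le0\}$ with smooth $h$ and $h(0)<0$. The terminal conditions still hold, because $A_f\mathcal Z_1\subseteq\{z_1\le\tfrac12\}$. Now $b$ is isolated in $\mathcal X_0$, so (10) holds for all small nonzero disturbances. Uniform ISSp then fails even for Gaussian noise.

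## V. Conclusions

For MPC with smooth data, compact constraints, quadratic cost and a suitable back-up, nominal stability generically implies infinite-horizon robustness to nondegenerate noise. Deterministic robustness may fail at the same time, because ISS needs Lyapunov decrease on a ball of disturbances while uniform ISSp needs it only on a cone. Neither the condition on the noise nor the exceptional set of back-offs can be removed.

The results assume global solutions of the optimal control problem. The constants involve the probability of a run of favorable disturbances and can be very large. In particular, (6) does not certify a prescribed risk level during the transient. Sharper constants and extensions to local solvers remain open.
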